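\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{nota}[teo]{Remark}
\newtheorem{ex}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\overline{\Omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title{Local and Global Compensated Convex Transforms:\\
A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a bounded function on a bounded open set $\Omega\subset\R^n$ and extend
it by its infimum. Zhang, Orlando and Crooks showed that the lower Moreau
envelope and the lower compensated convex transform of the extension can be
evaluated on $\cO$ without leaving $\cO$, and that sufficiently far from
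$\partial\Omega$ they involve only points of $\Omega$. We derive both
assertions, and their upper counterparts, from one elementary inequality that
confines the infimum and the supremum by means of the same family of inscribed
balls. No minimizing sequences and no regularity of Moreau envelopes are
needed. In one locality clause of the original statement we correct two
misprints, and we supply the semicontinuous closure without which the minimizer
named there may not exist.
\end{abstract}

\medskip
\noindent{\bf Mathematics Subject Classification}: 49J52, 52A41, 90C26

\section{Introduction}\label{Sec.Intro}

This note gives a short proof of the main theorem of Zhang, Orlando and Crooks
\cite[Theorem 3.1]{ZOC}. The theorem has two parts. One identifies transforms
computed on a bounded domain with transforms computed on all of $\R^n$. The
other bounds the width of the layer in which the boundary is felt. Both matter
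in image processing, where data are given only on a box; see \cite{OCZ} for a
survey of the applications.

We begin with the definitions. Let $\lambda>0$, let $g:\R^n\to\R$ be bounded,
and write $\co[h]$ for the largest convex function below $h$. Zhang's lower and
upper compensated convex transforms \cite{Zha08} are
\begin{equation}
 C^l_\lambda(g)=\co[g+\lambda|\cdot|^2]-\lambda|\cdot|^2,
 \qquad C^u_\lambda(g)=-C^l_\lambda(-g),
\end{equation}
and the lower and upper Moreau envelopes \cite{Mor65,LL86} are
\begin{equation}\label{Eq.Moreau}
\begin{split}
 M_\lambda(g)(x)&=\inf_{y\in\R^n}\{g(y)+\lambda|y-x|^2\},\\
 M^\lambda(g)(x)&=\sup_{y\in\R^n}\{g(y)-\lambda|y-x|^2\}.
\end{split}
\end{equation}
Let $\Omega\subset\R^n$ be non-empty, bounded and open; it need not be convex.
For bounded $g:\cO\to\R$, the local envelopes $M_{\lambda,\Omega}(g)$ and
$M^\lambda_\Omega(g)$ are given by \eqref{Eq.Moreau} with $x$ and $y$ restricted
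to $\cO$. A bounded function $f:\Omega\to\R$ has oscillation
$O_f=\sup_\Omega f-\inf_\Omega f$ and the two extensions
\begin{equation}
 f^-_{\R^n}=\begin{cases} f&\text{in }\Omega,\\
   \inf_\Omega f&\text{in }\Omega^c,\end{cases}
 \qquad
 f^+_{\R^n}=\begin{cases} f&\text{in }\Omega,\\
   \sup_\Omega f&\text{in }\Omega^c,\end{cases}
\end{equation}
whose restrictions to $\cO$ are denoted by $f^-_{\cO}$ and $f^+_{\cO}$. The
local transforms of \cite{ZOC} are
\begin{equation}\label{Eq.Local}
 C^l_{\lambda,\Omega}(f^-_{\cO})=M^\lambda_\Omega(M_{\lambda,\Omega}(f^-_{\cO})),
 \qquad
 C^u_{\lambda,\Omega}(f^+_{\cO})=M_{\lambda,\Omega}(M^\lambda_\Omega(f^+_{\cO})).
\end{equation}

The only earlier proof of the theorem known to us is that of
\cite[Appendix A]{ZOC}, which consists of three arguments. For the inner
envelope, it extracts a convergent minimizing sequence and distinguishes whether
the limit is outside $\cO$, on $\partial\Omega$ or in $\Omega$, with further
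subcases on the boundary. For the outer envelope, it obtains a maximizer from the
continuity of Moreau envelopes \cite{AA93} and locates it by contradiction.
Locality then comes from a separate estimate.

One inequality replaces all three. Suppose that $\inf_\Omega f=0$, and let $B_z$
be the closed ball with centre $z$ and radius
$\min\{\sqrt{O_f/\lambda},\dist(z,\Omega^c)\}$. A single test point shows that
\[
 M_\lambda(f^-_{\R^n})(z)<\lambda|w-z|^2\qquad\text{for all }w\notin B_z .
\]
We use this with $w=y$ and with $w=x$ in the mixed envelope
\[
 \sup_z\,\inf_y\,\big\{f^-_{\R^n}(y)+\lambda|y-z|^2-\lambda|x-z|^2\big\},
\]
and find that \emph{$x$ and $y$ may both be required to lie in $B_z$}. The local
and global transforms agree because these balls do not cross the boundary.
Locality holds because their diameters are at most $2\sqrt{O_f/\lambda}$.

Each of the two bounds on the radius has a precedent. The bound
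$\sqrt{O_f/\lambda}$ is standard for inf-convolutions; see
\cite[Lemma 3.5.7]{CS04} and \cite[Proposition 2.7]{ZOC}. The idea of comparing
an exterior point with a nearer boundary point is used in the proof in
\cite{ZOC}. Our contribution is to merge them into one estimate, and to observe
that this estimate for the infimum also settles the supremum.

Section~\ref{Sec.Notat} describes the balls and recalls the mixed envelope
formula. Section~\ref{Sec.Main} states the theorem and compares it with the
wording of \cite{ZOC}. Section~\ref{Sec.Ex} gives two examples concerning the
last locality clause, and Section~\ref{Sec.Conc} sums up. The proofs are in
Appendix~\ref{Sec.Proofs} and quote no result of \cite{ZOC}.

\section{Notation and Preliminaries}\label{Sec.Notat}

With $\Omega$, $f$ and $\lambda$ as above, put $r=\sqrt{O_f/\lambda}$ and, for
$z\in\R^n$,
\begin{equation}
 \rho(z)=\min\{r,\dist(z,\Omega^c)\},\qquad
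 B_z=\{w\in\R^n:\ |w-z|\le\rho(z)\}.
\end{equation}
Then
\begin{equation}\label{Eq.Balls}
 B_z=\{z\}\quad\text{if }z\notin\Omega,
 \qquad\qquad
 B_z\subset\cO\quad\text{if }z\in\cO .
\end{equation}
Indeed, $\rho=0$ off $\Omega$, while for $z\in\Omega$ the open ball with centre
$z$ and radius $\dist(z,\Omega^c)$ lies in $\Omega$ and its closure contains
$B_z$. Recall also that $\dist(x,\partial\Omega)=\dist(x,\Omega^c)$ for
$x\in\Omega$.

We write $\underline f$ for the largest lower semicontinuous function below $f$
on $\Omega$, and $\overline f$ for the smallest upper semicontinuous function
above it.

The next formula is the classical description of the proximal hull
\cite[Examples 1.44 and 11.26]{RW98}. It does not involve $\Omega$, and serves
only to rewrite \eqref{Eq.Id2} below as \eqref{Eq.Id3}. Its usual proof, which
also appears in \cite{ZOC}, is included in the Appendix.

\begin{prop}\label{Prop.Hull}
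If $g:\R^n\to\R$ is bounded and $\lambda>0$, then
$C^l_\lambda(g)=M^\lambda(M_\lambda(g))$ and
$C^u_\lambda(g)=M_\lambda(M^\lambda(g))$.
\end{prop}

\section{Main Results}\label{Sec.Main}

The following is \cite[Theorem 3.1]{ZOC}, with clause $(ii)$ corrected as
explained in Remark~\ref{Rem.Wording}.

\begin{teo}\label{Thm.Main}
Let $\lambda>0$, and let $f$ be a bounded real function on a non-empty bounded
open set $\Omega\subset\R^n$. At every point of $\cO$,
\begin{gather}
 M_{\lambda,\Omega}(f^-_{\cO})=M_\lambda(f^-_{\R^n}),\qquad
 M^\lambda_\Omega(f^+_{\cO})=M^\lambda(f^+_{\R^n}),\label{Eq.Id1}\\[1ex]
 \begin{aligned}
 M^\lambda_\Omega(M_{\lambda,\Omega}(f^-_{\cO}))
   &=M^\lambda(M_\lambda(f^-_{\R^n})),\\
 M_{\lambda,\Omega}(M^\lambda_\Omega(f^+_{\cO}))
   &=M_\lambda(M^\lambda(f^+_{\R^n})),
 \end{aligned}\label{Eq.Id2}\\[1ex]
 C^l_{\lambda,\Omega}(f^-_{\cO})=C^l_\lambda(f^-_{\R^n}),\qquad
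 C^u_{\lambda,\Omega}(f^+_{\cO})=C^u_\lambda(f^+_{\R^n}).\label{Eq.Id3}
\end{gather}
In addition, the following hold for $x\in\Omega$.
\begin{itemize}
\item[$(i)$] Suppose that $\dist^2(x,\partial\Omega)>O_f/\lambda$. Then every
$z_x\in\cO$ attaining the infimum in $M_{\lambda,\Omega}(f^-_{\cO})(x)$
[resp.\ the supremum in $M^\lambda_\Omega(f^+_{\cO})(x)$] lies in $\Omega$.

\item[$(ii)$] Suppose that $\dist^2(x,\partial\Omega)>4O_f/\lambda$, and let
$z_x\in\cO$ attain the outer supremum in
$M^\lambda_\Omega(M_{\lambda,\Omega}(f^-_{\cO}))(x)$ [resp.\ the outer infimum
in $M_{\lambda,\Omega}(M^\lambda_\Omega(f^+_{\cO}))(x)$]. Then $z_x$ lies in
$\Omega$, and so does every $y_x\in\cO$ such that
\begin{equation}\label{Eq.Inner}
\begin{split}
 M_{\lambda,\Omega}(f^-_{\cO})(z_x)&=f^-_{\cO}(y_x)+\lambda|y_x-z_x|^2\\
 [\text{resp. }
 M^\lambda_\Omega(f^+_{\cO})(z_x)&=f^+_{\cO}(y_x)-\lambda|y_x-z_x|^2\,].
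\end{split}
\end{equation}
There is always a $y_x\in\Omega$ satisfying \eqref{Eq.Inner} with
$\underline f(y_x)$ in place of $f^-_{\cO}(y_x)$ [resp.\ $\overline f(y_x)$ in
place of $f^+_{\cO}(y_x)$]. In particular, \eqref{Eq.Inner} itself has a
solution if $f$ is lower [resp.\ upper] semicontinuous.
\end{itemize}
\end{teo}

\begin{nota}\label{Rem.Wording}
The hypotheses, the identities, clause $(i)$ and the constants are those of
\cite{ZOC}. Clause $(ii)$ departs from the wording there in three ways.
\begin{itemize}
\item[$(a)$] In the bracketed case, \cite{ZOC} prints the two envelopes in the
order belonging to the lower transform. We use the order required by
\eqref{Eq.Local}.
\item[$(b)$] In \eqref{Eq.Inner}, \cite{ZOC} prints $|y_x-x|^2$ for
$|y_x-z_x|^2$. Read literally, that version is false (Example~\ref{Ex.Four}).
Both $(a)$ and $(b)$ are evidently misprints, since the parallel statement
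\cite[Theorem 3.10$(ii)$]{ZOC} has the form used here.
\item[$(c)$] The wording in \cite{ZOC} can be read as locating $y_x$ whenever it
exists, or as also asserting that it exists. We prove the first reading for all
bounded $f$. The second is false in that generality (Example~\ref{Ex.Attain}),
and we prove it with the semicontinuous closure, which is the convention of
\cite[Proposition 2.7]{ZOC}.
\end{itemize}
\end{nota}

\begin{nota}
Locality can also be expressed without any reference to attainment. Statements
(I) and (II) in the proof give, for all $x\in\cO$,
\[
 C^l_{\lambda,\Omega}(f^-_{\cO})(x)=
 \sup_{z:\ x\in B_z}\ \inf_{y\in B_z}
 \big\{f^-_{\cO}(y)+\lambda|y-z|^2-\lambda|x-z|^2\big\}.
\]
Every $y$ in this formula satisfies $|y-x|\le 2r$. If
$\dist(x,\partial\Omega)>2r$, no boundary value therefore appears in it.
\end{nota}

\section{Examples}\label{Sec.Ex}

These examples justify Remark~\ref{Rem.Wording} and are not used in the proof.
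In both, $n=\lambda=O_f=1$ and $\inf_\Omega f=0$. We write
$u=M_{1,\Omega}(f^-_{\cO})$.

\begin{ex}\label{Ex.Attain}\textbf{An infimum that is not attained.}
Let $\Omega=(-3,3)$, $f(0)=1$, and $f(y)=\min\{y^2,1\}$ for $y\ne0$. The point
$x=0$ satisfies the distance condition in $(ii)$. Letting $y\to0$ gives
$u(0)=0$, and taking $y=z/2$ gives $u(z)\le z^2/2$ for $z\neq0$. Hence $z_x=0$
is the only maximizer of $u(z)-z^2$. But $f^-_{\cO}(y)+y^2>0$ for all $y\in\cO$,
so the first equation in \eqref{Eq.Inner} has no solution.
\end{ex}

\begin{ex}\label{Ex.Four}\textbf{A well near the boundary.}
Let $\Omega=(0,6)$ and $0<a/2<x<a<2$. Let $f(a)=0$ and $f=1$ elsewhere in
$\Omega$, so that $f$ is lower semicontinuous. Then
$u(z)\le\min\{z^2,(z-a)^2\}$, with equality at $z=a/2$. As functions of $z$,
$z^2-(z-x)^2$ is strictly increasing and $(z-a)^2-(z-x)^2$ is strictly
decreasing, and they agree at $a/2$. Hence $z_x=a/2$ is the only maximizer of
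$u(z)-(z-x)^2$, and $u(z_x)=a^2/4<1$.

No $y\in\Omega$ satisfies $f(y)+|y-x|^2=a^2/4$, because the left side is too
small for $y=a$ and is at least $1$ otherwise. This proves the claim in
Remark~\ref{Rem.Wording}$(b)$. Moreover, the boundary point $y_x=0$ solves the
first equation in \eqref{Eq.Inner}, while $\dist^2(x,\partial\Omega)=x^2$ can be
made arbitrarily close to $4$. Thus the conclusion that every $y_x$ lies in
$\Omega$ fails if $4$ is replaced by a smaller constant.
\end{ex}

\section{Conclusions}\label{Sec.Conc}

For a bounded function extended from a bounded open set by its infimum, both
steps of the lower transform take place in a common ball $B_z$. The position of
this ball gives the equality of the local and global transforms. Its radius gives
the constant $1$ in clause $(i)$, and its diameter gives the constant $4$ in
clause $(ii)$. Semicontinuity enters only if one asks for the inner infimum to be
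attained.

\appendix
\section{Appendix: Proofs of main results}\label{Sec.Proofs}

\noindent{\bf Proof of Proposition~\ref{Prop.Hull}.}
Put $h=g+\lambda|\cdot|^2$. A finite convex function on $\R^n$ is the supremum of
its affine minorants \cite[Corollary 10.1.1 and Theorem 12.1]{Roc70}, so $\co[h]$
is the supremum of the affine minorants of $h$. Every affine function has the
form $y\mapsto\lambda|y|^2-\lambda|y-z|^2+c$, and it lies below $h$ exactly when
$c\le M_\lambda(g)(z)$. Therefore
$\co[h](x)-\lambda|x|^2=\sup_z\{M_\lambda(g)(z)-\lambda|x-z|^2\}$. For the upper
transform, apply this to $-g$.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{Thm.Main}.}
Replacing $f$ by $-f$ exchanges the statements about $f^+$ and $f^-$, and adding
a constant to $f$ adds it to every envelope. So we need only treat $f^-$, with
$\inf_\Omega f=0$. Put $F=f^-_{\R^n}$ and $u=M_\lambda(F)$. Then
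$0\le F\le\lambda r^2$, $F=0$ on $\Omega^c$, and $u\ge0$.

\medskip
\noindent\textit{The inequality.}
Let $z\in\R^n$. If $\rho(z)=r$, take $p=z$; otherwise take for $p$ a point of
the closed set $\Omega^c$ nearest to $z$. Either way, $p\in B_z$ and
$F(p)+\lambda|p-z|^2\le\lambda\rho(z)^2$. Hence
\begin{equation}\label{Eq.Key}
 u(z)\le F(p)+\lambda|p-z|^2<\lambda|w-z|^2\qquad\text{for all }w\notin B_z .
\end{equation}
Take $w=y$. Since $F(y)\ge0$, every $y\notin B_z$ gives a strictly larger value
of $F(y)+\lambda|y-z|^2$ than $p$ does. Thus
\begin{itemize}
\item[(I)] the infimum defining $u(z)$ may be restricted to $B_z$, and every
minimizer lies in $B_z$.
\end{itemize}
Take $w=x$. If $x\notin B_z$, then $u(z)-\lambda|z-x|^2<0\le u(x)$, so $z$ gives
a strictly smaller value than the point $x$ itself. Since $x\in B_x$,
\begin{itemize}
\item[(II)] the supremum defining $M^\lambda(u)(x)$ may be restricted to those
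$z$ with $x\in B_z$, and every maximizer is such a $z$.
\end{itemize}

\noindent\textit{The identities.}
Let $x\in\cO$. By \eqref{Eq.Balls}, $B_x\subset\cO$, so (I) gives
\eqref{Eq.Id1}. Again by \eqref{Eq.Balls}, $x\in B_z$ forces $z\in\Omega$ or
$z=x$, so (II) and \eqref{Eq.Id1} give \eqref{Eq.Id2}. By
Proposition~\ref{Prop.Hull}, this is \eqref{Eq.Id3}.

\medskip
\noindent\textit{Locality.}
By the identities, points attaining the extrema over $\cO$ also attain those over
$\R^n$, so (I) and (II) apply to them. In $(i)$, we have $z_x\in B_x$, and
$B_x\subset\Omega$ because $r<\dist(x,\Omega^c)$. In $(ii)$, the ball $B_{z_x}$
contains $x$ and has diameter at most $2r<\dist(x,\Omega^c)$, so it lies in
$\Omega$. It contains $z_x$ and, by (I), every $y_x$.

Finally, the continuous function $u(z_x)-\lambda|\cdot-z_x|^2$ lies below $f$ on
$\Omega$, hence below $\underline f$. Together with $\underline f\le f$ and (I),
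this shows that $\underline f+\lambda|\cdot-z_x|^2$ has infimum $u(z_x)$ on the
compact set $B_{z_x}\subset\Omega$. Being lower semicontinuous, it attains that
value.\hfill$\square$

\end{document}
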